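\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Risk Comparison of Unpenalized Least Squares\\ vs Every Other Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the risk of an arbitrary estimator with that of least squares, with no penalty, over a set that is fixed before the labels are seen. For Gaussian noise and any design, every convex penalized estimator is matched by least squares over a suitable set, within a universal constant factor at every parameter value. With more than four times as many observations, least squares matches \emph{every} estimator in this sense, and the number four cannot be lowered. Both results are cases of one threshold: the estimators that are $L$-Lipschitz in the labels can all be matched when the ratio of sample sizes is above $4(1-1/L)^2$, and not when it is below. We also prove a random design version that holds for all covariate distributions at once.
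\end{abstract}

\section{Introduction}

Fix a design with $n$ points, and let the labels be
\[
Y=\mu+\eps,\qquad \eps\sim\mathcal N(0,\sigma^2\mathbf I),
\]
where $\sigma>0$ is known and $\mu\in\R^n$ is not. Linear regression is the case $\mu=\mathbf X\beta$. An estimator is a measurable map $T:\R^n\to\R^n$ from labels to fitted values. If each design point is observed $k$ times, the averaged labels are distributed as $\mu+\eps/\sqrt k$. So for any real $k>0$ we write
\[
\Risk_k(T,\mu):=\E\|T(\mu+\eps/\sqrt k)-\mu\|^2,\qquad \Risk:=\Risk_1 .
\]
A \emph{model} is a nonempty closed set $M\subseteq\R^n$ that does not depend on the labels. Least squares over $M$ is
\[
\hat\mu_M(y)\in\argmin_{m\in M}\|y-m\|^2,
\]
with ties broken in any measurable way.

\citet{dfku} proved that the ridge penalty can be traded for a model: least squares on the span of the leading principal components has at most $4$ times the risk of ridge regression, at every $\beta$. Later work compares gradient descent with ridge regression \citep{akt,wu}, and shows that principal component regression matches every monotone spectral filter under Gaussian random design with bounded signal-to-noise ratio \citep{kim}. All of these estimators are linear in the labels.

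We show that the trade is possible for every convex penalty, and, at a price in sample size that we identify, for every estimator. Up to constants, then, the unpenalized least squares estimators form a complete class.

The optimality results we know for least squares are of other kinds. Estimators built on nets attain minimax rates \citep{lecam,birge,neykov}, which concern the worst $\mu$; adaptation to $\mu$ is then obtained by adding a penalty \citep{bbm,bm}. Least squares over a convex set is admissible up to a constant \citep{chatterjee}, which means that it keeps up with each competitor at \emph{some} $\mu$. We need it to keep up at all $\mu$. The classical complete class is that of the generalized Bayes rules \citep{brown}, and Bayes rules can be written as least squares with a possibly nonconvex penalty \citep{gribonval}.

The comparison rests on two facts about a pair of points. Let $\Phi$ be the standard normal distribution function. First, take $m_0,m\in M$ with $\delta:=\|m_0-\mu\|<D:=\|m-\mu\|$. Least squares can select $m$ only if the noise carries the labels to the hyperplane bisecting $m_0$ and $m$, or beyond it. The distance from $\mu$ to that hyperplane is $(D^2-\delta^2)/(2\|m-m_0\|)\ge(D-\delta)/2$. So with $k$ observations per point,
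\begin{equation}\label{eq:ls}
\PP_\mu(\hat\mu_M=m)\le\Phi\Big(-\frac{\sqrt k\,(D-\delta)}{2\sigma}\Big).
\end{equation}
Second, with one observation per point, every event $E$ satisfies
\begin{equation}\label{eq:np}
\PP_m(E)\ge\tfrac12\quad\Longrightarrow\quad\PP_\mu(E)\ge\Phi\Big(-\frac{\|m-\mu\|}{\sigma}\Big).
\end{equation}
This is the Neyman--Pearson lemma; the extreme event is $\{\ip{Y-m}{m-\mu}\ge0\}$. For $\delta=0$ and $k=4$ the two right hand sides are equal. Thus an estimator that tends to find $m$ when $m$ is true mistakes $\mu$ for $m$ at least as often as least squares does with four times the data.

\subsection{The Risk of an Arbitrary Estimator}

Given a number $r(m)\ge0$ attached to a point $m$, write
\[
B_m:=\{z:\|z-m\|^2\le2r(m)\}.
\]
A general estimator has no risk formula, but the following sum can take its place.

\begin{lemma}\label{lem:lower}
Let $M$ be countable, let $\Risk_k(T,m)\le r(m)<\infty$ for all $m\in M$, and suppose that the balls $B_m$ are disjoint. Then for every $\mu\in\R^n$,
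\[
\Risk_k(T,\mu)\ge\sum_{m\in M}\dist(\mu,B_m)^2\,\Phi\Big(-\frac{\sqrt k\,\|m-\mu\|}{\sigma}\Big).
\]
\end{lemma}

This is a many-point relative of the constrained risk inequality of \citet{bl}. Summing Neyman--Pearson bounds over disjoint sets is familiar from converses in channel coding \citep{ppv}. All three of our lemmas are proved in the appendix.

\subsection{The Risk of a Lipschitz Estimator}

Call $T$ \emph{$L$-Lipschitz} if $\|T(y)-T(y')\|\le L\|y-y'\|$ for all $y,y'$. The value $L=\infty$ means no restriction. For a proper closed convex function $g$, the estimator
\[
T(y)=\argmin_m\{\|y-m\|^2+g(m)\}
\]
is $1$-Lipschitz \citep{bc}. This covers the fitted values of ridge regression, the Lasso, the elastic net, and nuclear norm and total variation penalties, for every design and every fixed tuning parameter.

A Lipschitz estimator can be modified to tolerate more noise.

\begin{lemma}\label{lem:lip}
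Let $T$ be $L$-Lipschitz with $L<\infty$, and let $t\ge1$ satisfy $q:=L(1-1/t)<1$. There is an estimator $T_t$ such that for every $\mu$,
\[
\Risk_{1/t^2}(T_t,\mu)\le\frac{\Risk(T,\mu)}{(1-q)^2}.
\]
\end{lemma}

The construction imitates the resolvent identity for monotone operators \citep{bc}. For a convex penalty it amounts to multiplying $g$ by $t$.

\section{Least Squares on a Net of Variable Mesh}

We now build a model from a risk function. Let $\Theta\subseteq\R^n$ be nonempty, and let $r:\Theta\to(0,\infty)$ be bounded away from zero on bounded sets. Call $M\subseteq\Theta$ an \emph{$r$-net} if
\begin{itemize}
\item[(N1)] $\|m-m'\|^2>8\max\{r(m),r(m')\}$ for all distinct $m,m'\in M$;
\item[(N2)] for each $\mu\in\Theta$ there is $m\in M$ with $\|\mu-m\|^2\le9r(\mu)$.
\end{itemize}
The net is fine where the risk is small and coarse where it is large. By (N1) it has finitely many points in each bounded set, so it is countable and closed. Also by (N1), the balls $B_m$ are disjoint, and the radius of $B_m$ is less than $\|m-m_0\|/2$ for any other $m_0\in M$. Hence, with $D=\|m-\mu\|$ and $\delta=\|m_0-\mu\|$,
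\begin{equation}\label{eq:dist}
\dist(\mu,B_m)\ge D-\frac{D+\delta}{2}=\frac{D-\delta}{2}.
\end{equation}

Nets exist by the following variant of Vitali's covering lemma, applied to the pairs $(\mu,r(\mu))$. Unlike the usual version, it gives priority to the small balls.

\begin{lemma}\label{lem:net}
Let $\mathcal P$ be a set of pairs $(c,r)\in\R^n\times(0,\infty)$ in which $r$ is bounded away from zero whenever $c$ stays in a bounded set. There is $\mathcal Q\subseteq\mathcal P$ such that any two distinct pairs in $\mathcal Q$ satisfy $\|c-c'\|^2>8\max\{r,r'\}$, and for each $(c,r)\in\mathcal P$ there is $(c',r')\in\mathcal Q$ with $\|c-c'\|^2\le9r$.
\end{lemma}

Our main result says when the risk inflation\footnote{The term is from \citet{fg}. We use it, as \citet{dfku} do, for the largest ratio of the risks of two estimators.} of least squares can be kept bounded.

\begin{theorem}\label{thm:main}
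(Threshold for Universal Risk Inflation) Let $1\le L\le\infty$ and $k>0$.
\begin{itemize}
\item[(i)] If $k>4(1-1/L)^2$, there is a constant $C$, depending only on $k$ and $L$, with the following property. For every $n$, every $\sigma$ and every $L$-Lipschitz estimator $T$, there is a model $M$ such that
\[
\Risk_k(\hat\mu_M,\mu)\le C\,\Risk(T,\mu)\qquad\text{for all }\mu\in\R^n .
\]
For $L=1$ and $k=1$ one can take $C=750$. For $L=\infty$ one can take $C=k+9k/(\sqrt k-2)^2$.
\item[(ii)] If $k<4(1-1/L)^2$, there is no such constant. In fact there is $c>0$ such that, for all large $n$, some $L$-Lipschitz estimator $T$ and some finite set $\Theta\subset\R^n$ satisfy
\[
\max_{\mu\in\Theta}\Risk(T,\mu)\le\sigma^2e^{-cn},
\qquad
\inf_M\,\max_{\mu\in\Theta}\Risk_k(\hat\mu_M,\mu)\ge c\,\sigma^2n,
\]
where the infimum is over all models in $\R^n$.
\end{itemize}
\end{theorem}

\begin{proof}
We prove (i) here; the example for (ii) is in the appendix.

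By Fatou's lemma, applied to the integral against the Gaussian density, $\Risk(T,\cdot)$ is lower semicontinuous. If it vanishes at some $\mu_0$, then $T=\mu_0$ almost everywhere, and $M=\{\mu_0\}$ has the same risk as $T$. Otherwise it is bounded away from zero on bounded sets. Let $\Theta$ be the set on which it is finite. There is nothing to prove outside $\Theta$, so we may assume that $\Theta$ is nonempty.

If $L<\infty$, then $1-1/L<\min\{1,\sqrt k/2\}$. Choose $1/t$ strictly between these two numbers, so that $t>1$,
\[
q:=L(1-1/t)<1\qquad\text{and}\qquad\kappa:=kt^2>4 .
\]
If $L=\infty$, put $t=1$, $q=0$, $\kappa=k$ and $T_t=T$. In both cases let $r:=\Risk(T,\cdot)/(1-q)^2$ on $\Theta$, and let $M$ be an $r$-net. By Lemma~\ref{lem:lip}, $\Risk_{1/t^2}(T_t,\cdot)\le r$. So Lemma~\ref{lem:lower} gives, for $\mu\in\Theta$,
\begin{equation}\label{eq:S}
S_t(\mu):=\sum_{m\in M}\dist(\mu,B_m)^2\,\Phi\Big(-\frac{\|m-\mu\|}{t\sigma}\Big)\le r(\mu).
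\end{equation}
The risk of least squares is a sum over the same set:
\[
\Risk_k(\hat\mu_M,\mu)=\sum_{m\in M}\|m-\mu\|^2\,\PP_\mu(\hat\mu_M=m).
\]
We compare the two sums term by term. Use (N2) to pick $m_0\in M$ with $\delta^2:=\|m_0-\mu\|^2\le9r(\mu)$. Put $a:=\sqrt\kappa/(\sqrt\kappa-2)$, and write $D=\|m-\mu\|$.

The terms with $D\le a\delta$ add up to at most $a^2\delta^2\le9a^2r(\mu)$.

If $D>a\delta$, then $m\ne m_0$ and $(D-\delta)/2\ge(1-1/a)D/2=D/\sqrt\kappa$. Now \eqref{eq:ls} and \eqref{eq:dist} give
\[
\PP_\mu(\hat\mu_M=m)\le\Phi\Big(-\frac{D}{t\sigma}\Big),
\qquad
D^2\le\kappa\,\dist(\mu,B_m)^2 .
\]
So this term is at most $\kappa$ times the corresponding term of $S_t(\mu)$. Together,
\begin{equation}\label{eq:upper}
\Risk_k(\hat\mu_M,\mu)\le\frac{9\kappa}{(\sqrt\kappa-2)^2}\,r(\mu)+\kappa\,S_t(\mu).
\end{equation}
By \eqref{eq:S}, the claim holds with
\[
C=\frac1{(1-q)^2}\Big(\kappa+\frac{9\kappa}{(\sqrt\kappa-2)^2}\Big).
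\]
For $L=k=1$, the choice $t=10/3$ gives $C=\frac{100}{9}\big(\frac{100}{9}+\frac{225}{4}\big)<750$.
\end{proof}

With no extra observations ($k=1$), the threshold is $L=2$. So the theorem covers all convex penalties and some nonconvex ones. For example, SCAD thresholding with the usual parameter $3.7$ \citep{fl} has $L=2.7/1.7$. With five observations per point, it covers everything, including Bayes rules and estimators tuned by cross validation.

The proof of \eqref{eq:upper} used nothing about $r$ except that $M$ is an $r$-net. Taking $t=1$ and $k=16$ there, and recalling Lemma~\ref{lem:lower}, we can therefore say which risk bounds are attainable at all.

\begin{corollary}\label{cor}
(Attainable Risk Functions) Let $r:\Theta\to(0,\infty)$ be bounded away from zero on bounded sets, let $M$ be any $r$-net, and let $S_1$ be the sum in \eqref{eq:S} with $t=1$. If some estimator has $\Risk\le r$ on $\Theta$, then $S_1\le r$ on $\Theta$. Conversely, if $S_1\le r$ on $\Theta$, then $\Risk_{16}(\hat\mu_M,\cdot)\le52\,r$ on $\Theta$.
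\end{corollary}

Many risk bounds grow only by a constant factor when $\sigma$ is replaced by $4\sigma$. The oracle inequalities of penalized model selection \citep{bm} are an example. Applying the corollary at noise level $4\sigma$ shows that such a bound is attained, up to a constant, by least squares over a single model, with no penalty and no extra observations.

As $k$ grows, the risk inflation can be brought down to one. To do so we place the net on the mean values of $T$.

\begin{theorem}\label{thm:one}
(Risk Inflation Close to One) Let $J\ge1$ be an integer and let $k\ge36J^3$. For every estimator $T$ there is a model $M$ such that, wherever $\Risk(T,\mu)$ is finite,
\[
\sqrt{\Risk_k(\hat\mu_M,\mu)}\le\|\E_\mu T-\mu\|+16\sqrt{\Risk(T,\mu)/J}\le\Big(1+\frac{16}{\sqrt J}\Big)\sqrt{\Risk(T,\mu)}.
\]
\end{theorem}

\begin{proof}
Write $r=\Risk(T,\cdot)$ and, where $r$ is finite, $b(\theta)=\E_\theta T$. Then $\|b(\theta)-\theta\|^2\le r(\theta)$, which gives the second inequality. As before, we may assume that $r$ is finite somewhere and bounded away from zero on bounded sets. If $b(\theta)$ stays bounded and $r(\theta)\le1$, then $\theta$ stays bounded. So Lemma~\ref{lem:net} applies to the pairs $(b(\theta),r(\theta)/J)$. Let $M$ be the set of selected centers $m=b(\theta_m)$, and let $B_m$ have radius $\sqrt{2r(\theta_m)/J}$. These balls are disjoint.

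Let $\bar T$ be the average of $T$ over $J$ independent copies of $Y$. Then $\E_\theta\|\bar T-b(\theta)\|^2\le r(\theta)/J$. Markov's inequality and \eqref{eq:np}, used in $\R^{nJ}$, give
\begin{equation}\label{eq:bar}
\PP_\mu(\bar T\in B_m)\ge\Phi\big(-\sqrt J\,\|\theta_m-\mu\|/\sigma\big).
\end{equation}

Fix $\mu$ and put $h=\sqrt{r(\mu)/J}$. Pick $m_0\in M$ with $\|m_0-b(\mu)\|\le3h$. Then
\[
\delta:=\|m_0-\mu\|\le\|b(\mu)-\mu\|+3h\le4\sqrt J\,h .
\]
Consider $m\in M$ with $D:=\|m-\mu\|>\delta+12h$, and put $\Delta=\|m-m_0\|$. We have $12h<D-\delta\le\Delta\le2D$ and $D\le(1+\sqrt J/3)(D-\delta)$. Separation gives $r(\theta_m)<J\Delta^2/8$, so
\[
\|\theta_m-\mu\|\le D+\sqrt{J/8}\,\Delta\le2\sqrt J\,D\le3J(D-\delta).
\]
Since $\sqrt k\ge6J^{3/2}$, \eqref{eq:ls} and \eqref{eq:bar} give $\PP_\mu(\hat\mu_M=m)\le\PP_\mu(\bar T\in B_m)$. Moreover,
\[
\dist(b(\mu),B_m)\ge\Delta/2-3h\ge\Delta/4\ge(D-\delta)/4 .
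\]
Summing over these $m$, and using $D-\delta\le12h$ for the others,
\[
\E\big(\|\hat\mu_M-\mu\|-\delta\big)_+^2\le144h^2+16\,\E_\mu\|\bar T-b(\mu)\|^2\le160h^2 .
\]
Hence $\sqrt{\Risk_k(\hat\mu_M,\mu)}\le\delta+13h\le\|b(\mu)-\mu\|+16h$.
\end{proof}

As in the case of ridge regression, the comparison with convex penalties goes in one direction only. The appendix gives models that no convex penalty can match, even with any fixed multiple of the sample size. It also shows that subspaces, unions of subspaces and convex sets would not suffice as models.

\section{Random Design}

Principal component regression chooses its model from the covariates alone and then fits the labels by least squares. We now show that every learning algorithm is matched by a procedure with these two stages, in out-of-sample risk.

Let the covariates be drawn independently from a distribution $P$ on any measurable space. Let $y=f(x)+\eps$, where $|f|\le B$ and the noise is independent $\mathcal N(0,\sigma^2)$. A learner $A$ is a measurable, possibly randomized, rule that takes $n$ labeled examples and a fresh point $x$, and returns a prediction $\hat f(x)$. Its risk is $\Risk(A;P,f):=\E(\hat f(x)-f(x))^2$.

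A \emph{model rule} maps a list of $N$ covariates to a nonempty finite set $M\subset[-B,B]^N$. It defines the following least squares learner on $N-1$ examples.
\begin{enumerate}
\item Insert the fresh point among the training covariates at a uniformly random position $j$, and compute $M$ from the resulting list.
\item Keep each of the $N-1$ labels independently with probability $1/2$.
\item Find $\hat m\in M$ minimizing $\sum_{i\text{ kept}}(y_i-m_i)^2$, breaking ties lexicographically, and predict $\hat m_j$.
\end{enumerate}

Turning a learner into a cover is an idea from classification, used by \citet{bi} for a known $P$ and by \citet{hklm} with unlabeled data; see also \citet{dp}. Those results bound the worst case over a class of targets. The next theorem holds target by target.

\begin{theorem}\label{thm:random}
(Distribution-Free Risk Inflation) Let $A$ be any learner on $n$ examples, and let $N\ge64(4+B^2/\sigma^2)\,n$. There is a model rule, depending only on $A$, $N$, $B$ and $\sigma$, whose least squares learner $\mathrm{LS}$ satisfies
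\[
\Risk(\mathrm{LS};P,f)\le500\,\Risk(A;P,f)\qquad\text{for all $P$ and all }|f|\le B .
\]
\end{theorem}

\begin{proof}
Clipping the predictions of $A$ to $[-B,B]$ does not increase its risk, so assume they are clipped. Fix the list $x_1,\dots,x_N$, and consider labels $Y=\theta+\eps$ with $\theta\in\Theta:=[-B,B]^N$.

\emph{The model.} Draw $2n$ distinct indices uniformly at random, and split them into two ordered $n$-tuples $I$ and $I'$. Let $T_i$ be the prediction of $A$ at $x_i$, trained on the examples in $I$ if $i\notin I$, and on those in $I'$ if $i\in I$. Put $r(\theta)=\E_\theta\|T-\theta\|^2$. No point is in its own training set. So if the list is drawn from $P$ and $\theta=(f(x_i))_{i\le N}$, then
\begin{equation}\label{eq:avg}
\E\,r(\theta)=N\cdot\Risk(A;P,f).
\end{equation}
Since $T$ is bounded, $r$ is continuous. If $r(\theta_0)=0$ for some $\theta_0$, then $T=\theta_0$ almost surely under every $\theta$; we take $M=\{\theta_0\}$, and \eqref{eq:250} below is trivial. Otherwise let $M$ be an $r$-net of $\Theta$. It is finite, and the appendix shows that it can be chosen measurably in the list.

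\emph{How often $T$ errs.} Let $m\in M$ and $D=\|m-\theta\|$. Each label is read by $T$ with probability $2n/N$. So the Kullback--Leibler divergence of the law of $T$ under $m$ from its law under $\theta$ is at most $nD^2/(N\sigma^2)$. By Markov's inequality $\PP_m(T\in B_m)\ge1/2$. By data processing, the same divergence is then at least $-\frac12\log\PP_\theta(T\in B_m)-\log2$. Put $\lambda=1/(8\sigma^2+2B^2)$. The assumption on $N$ says that $2n/(N\sigma^2)\le\lambda/16$, so
\begin{equation}\label{eq:kl}
\PP_\theta(T\in B_m)\ge\tfrac14\,e^{-\lambda D^2/16}.
\end{equation}

\emph{How often least squares errs.} Let $s_1,\dots,s_N$ be independent fair bits, and let $\hat m$ minimize $\sum_is_i(Y_i-m_i)^2$ over $M$. Pick $m_0\in M$ with $\delta^2:=\|m_0-\theta\|^2\le9r(\theta)$, and put $u=m-\theta$ and $v=m_0-\theta$. The event $\hat m=m$ implies
\[
W:=\sum_is_i\big(v_i^2-u_i^2+2\eps_i(u_i-v_i)\big)\ge0 .
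\]
Since $2\lambda^2\sigma^2(u_i-v_i)^2\le\frac\lambda2(u_i^2+v_i^2)$, averaging over the noise and then over the bits gives
\[
\PP_\theta(\hat m=m)\le\E e^{\lambda W}
\le e^{3\lambda\delta^2/2}\prod_i\frac{1+e^{-\lambda u_i^2/2}}2
\le e^{3\lambda\delta^2/2-\lambda D^2/8}.
\]
The last step uses $\lambda u_i^2/2\le2\lambda B^2\le1$, and $(1+e^{-z})/2\le e^{-z/4}$ for $0\le z\le1$.

\emph{The comparison.} If $D>5\delta$, the last bound is at most $e^{-\lambda D^2/16}$, and so at most $4\PP_\theta(T\in B_m)$ by \eqref{eq:kl}. In that case \eqref{eq:dist} also gives $D\le\frac52\dist(\theta,B_m)$. The balls are disjoint, so
\begin{equation}\label{eq:250}
\E\|\hat m-\theta\|^2\le25\delta^2+25\sum_{m\in M}\dist(\theta,B_m)^2\,\PP_\theta(T\in B_m)\le250\,r(\theta).
\end{equation}
In the learner $\mathrm{LS}$, the list is an independent sample from $P$ and is independent of $j$. Given the list and $j$, the kept labels are distributed as those selected by the bits conditioned on $s_j=0$. So, given the list and with $\theta=(f(x_i))_{i\le N}$, the risk of $\mathrm{LS}$ is
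\[
\frac1N\sum_j\E\big[(\hat m_j-\theta_j)^2\,\big|\,s_j=0\big]\le\frac2N\,\E\|\hat m-\theta\|^2\le\frac{500}N\,r(\theta).
\]
Averaging over the list and using \eqref{eq:avg} finishes the proof.
\end{proof}

\section{Conclusion}

Up to a constant factor in risk, whatever a convex penalty achieves can be achieved by fixing a model in advance and running least squares. The same holds for every estimator once least squares has more than four times the data, and it fails with less than four times the data.

These are statements about what least squares can achieve statistically. Our models depend on $\sigma$, they can be very large or infinite, and we give no efficient way to search them. The proofs use Gaussian noise, and we have not settled the boundary case $k=4(1-1/L)^2$.

\appendix
\section*{Appendix}

\noindent\textbf{Proof of Lemma~\ref{lem:lower}.}
All probabilities are at noise level $\sigma/\sqrt k$. By Markov's inequality $\PP_m(T\in B_m)\ge1/2$, so \eqref{eq:np} gives $\PP_\mu(T\in B_m)\ge\Phi(-\sqrt k\,\|m-\mu\|/\sigma)$. The events $\{T\in B_m\}$ are disjoint, and $\|T-\mu\|\ge\dist(\mu,B_m)$ on $\{T\in B_m\}$. Summing over $m$ gives the claim. \qed

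\bigskip
\noindent\textbf{Proof of Lemma~\ref{lem:lip}.}
For each $y$, the map $x\mapsto T\big((1-1/t)x+y/t\big)$ is a contraction with constant $q$. Let $T_t(y)$ be its fixed point. It is Lipschitz in $y$ with constant $L/(t(1-q))$, and hence measurable. For $x=T_t(\mu+t\eps)$, the fixed point equation reads
\[
x=T\big(\mu+\eps+(1-1/t)(x-\mu)\big).
\]
Therefore $\|x-\mu\|\le\|T(\mu+\eps)-\mu\|+q\|x-\mu\|$. Rearrange, square and take expectations. \qed

\bigskip
\noindent\textbf{Proof of Lemma~\ref{lem:net}.}
Say that $\mathcal Q$ \emph{covers} $(c,r)$ if $\|c-c'\|^2\le9r$ for some $(c',r')\in\mathcal Q$. Call $\mathcal Q\subseteq\mathcal P$ \emph{good} if it has the required separation, and every uncovered $(c,r)\in\mathcal P$ satisfies $\|c-c'\|^2>8r'$ for all $(c',r')\in\mathcal Q$. The empty set is good, and so is the union of a chain of good sets. By Zorn's lemma there is a maximal good $\mathcal Q$. We show that it covers every pair.

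Suppose not, and start from an uncovered pair. From the current pair $(c_i,r_i)$, move if possible to an uncovered pair with
\[
\|c_{i+1}-c_i\|^2\le8r_i\qquad\text{and}\qquad r_{i+1}<\tfrac89r_i .
\]
An infinite sequence of moves would have summable steps, hence bounded centers, and $r_i\to0$. The hypothesis excludes this, so we stop at an uncovered pair $(c_*,r_*)$.

Add this pair to $\mathcal Q$. Separation still holds, because the pair was uncovered and $\mathcal Q$ was good. Now take a previously uncovered $(c,r)$ with $\|c-c_*\|^2\le8r_*$. Since no move was possible, $8r_*\le9r$, so $(c,r)$ has become covered. Thus the larger set is good, contradicting maximality. \qed

\bigskip
\noindent\textbf{A measurable choice of the net in Theorem~\ref{thm:random}.}
There $r$ is measurable in the list and continuous on the compact cube $\Theta$. If its minimum is zero, the point $\theta_0$ is the mean of $T$ under $\theta=0$, which is measurable in the list. Otherwise fix a dense sequence in $\Theta$, and select points from it one at a time. Call a term $z$ uncovered if $\|z-m\|^2>9r(z)$ for all $m$ selected so far. Select the first uncovered term at which $r$ is at most $9/8$ times its infimum over the uncovered terms.

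Each step is measurable. If $m'$ is selected after $m$, then $\|m-m'\|^2>9r(m')\ge8r(m)$, so (N1) holds. By compactness the process stops after finitely many steps, with every term covered. Then (N2) follows by continuity.

\bigskip
\noindent\textbf{Below the threshold, no model works (Theorem~\ref{thm:main}(ii)).}
We use two classical results. An $L$-Lipschitz map from a subset of $\R^n$ to $\R^n$ extends to an $L$-Lipschitz map on $\R^n$ \citep{kirszbraun}. For a centered Gaussian vector with unit variances, raising the correlations can only raise the probability that all coordinates are below a given level \citep{slepian}.

By scaling, take $\sigma=1$. We may assume $L<\infty$, since $k<4$ implies $k<4(1-1/L)^2$ for some finite $L$. Choose $\alpha$ with $\sqrt k/2<\alpha<1-1/L$, and then $\eta\in(0,1)$ so small that
\[
L(1-\alpha-3\eta)\ge1+\eta\qquad\text{and}\qquad(1-\eta)\alpha>\sqrt k/2 .
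\]
Let $K=\lfloor e^{\eta^2n/4}\rfloor$. There are unit vectors $u_1,\dots,u_K$ with $|\ip{u_i}{u_j}|\le\eta$ for $i\ne j$. Indeed, by Hoeffding's inequality, normalized random sign vectors fail to have this property with probability at most $K(K-1)e^{-\eta^2n/2}<1$. Put
\[
R=\sqrt{2\log K}/\alpha,\qquad\Theta=\{0,Ru_1,\dots,Ru_K\},
\]
and note that $R^2/n$ tends to a positive constant.

\emph{The estimator.} Define
\begin{align*}
A_0&=\{y:\ip y{u_j}\le(\alpha+\eta)R\text{ for all }j\},\\
A_i&=\{y:\ip y{u_i}\ge(1-\eta)R,\ \ \ip y{u_j}\le(\alpha+2\eta)R\text{ for all }j\ne i\},\qquad i\ge1 .
\end{align*}
For $y\in A_i$ and $y'\in A_0$ we have $\|y-y'\|\ge(1-\alpha-2\eta)R\ge R/L$. For $y\in A_i$ and $y'\in A_j$, with distinct $i,j\ge1$, we have
\[
\ip{y-y'}{u_i-u_j}\ge2(1-\alpha-3\eta)R\ge2(1+\eta)R/L\ge\|u_i-u_j\|^2R/L,
\]
so $\|y-y'\|\ge\|Ru_i-Ru_j\|/L$. Hence the map equal to $0$ on $A_0$ and to $Ru_i$ on $A_i$ is well defined and $L$-Lipschitz. Extend it to $\R^n$, and project its values onto the ball of radius $R$ about the origin. The result is an $L$-Lipschitz estimator $T$.

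At $\mu=0$, $T$ is exactly right unless $\max_j\ip\eps{u_j}>(\alpha+\eta)R$. At $\mu=Ru_i$, it is exactly right unless this happens or $\ip\eps{u_i}<-\eta R$. The probability of error is thus at most
\[
Ke^{-(\alpha+\eta)^2R^2/2}+e^{-\eta^2R^2/2}\le2e^{-\eta^2R^2/2}.
\]
So the risk of $T$ on $\Theta$ is at most $8R^2e^{-\eta^2R^2/2}$, which is exponentially small in $n$.

\emph{Least squares.} Suppose that a model $M$ has $\Risk_k(\hat\mu_M,\cdot)\le\zeta^2R^2$ on $\Theta$, for some $\zeta>0$. Then for each $j$ it contains a point $m_j$ with $\|m_j-Ru_j\|\le\zeta R$. Take $\mu=0$, so that the labels are $y=\eps/\sqrt k$, and consider the three events
\[
\|\hat\mu_M\|\le2\zeta R,\qquad\|\eps\|\le2\sqrt n,\qquad\max_j\ip\eps{u_j}\ge(1-\eta)\alpha R .
\]
The first has probability at least $3/4$ by Markov's inequality. The second has probability tending to one. So does the third, by Slepian's comparison with $\sqrt\eta\,g_0+\sqrt{1-\eta}\,g_j$ for independent standard normals $g_j$, because $\max_{1\le j\le K}g_j/(\alpha R)\to1$ in probability and $\sqrt{1-\eta}>1-\eta$.

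For $n$ beyond a bound that does not depend on $M$ or $\zeta$, the three events therefore have a common point. At that point let $j$ attain the maximum. From $\|y-\hat\mu_M\|\le\|y-m_j\|$ we get $2\ip y{m_j}\le\|m_j\|^2+2\ip y{\hat\mu_M}$, and so
\[
2R\ip y{u_j}\le(1+\zeta)^2R^2+6\zeta R\|y\| .
\]
Dividing by $R^2$,
\[
\frac{2(1-\eta)\alpha}{\sqrt k}\le(1+\zeta)^2+\frac{12\,\zeta}{\sqrt k}\cdot\frac{\sqrt n}{R}.
\]
The left side is a constant larger than one, and $\sqrt n/R$ is bounded. So $\zeta$ is at least a positive constant depending only on $k$ and $L$. The maximal risk of $\hat\mu_M$ on $\Theta$ is therefore at least a constant times $n$. \qed

\bigskip
\noindent\textbf{Every convex penalty can be arbitrarily worse than least squares.}
Let $M=\{-w,w\}^n$. At each $\mu\in M$ we have $\Risk(\hat\mu_M,\mu)=4nw^2\Phi(-w/\sigma)$, which tends to zero as $w\to\infty$.

Let $T$ be any $1$-Lipschitz estimator, fix $k>0$, and let $\xi\sim\mathcal N(0,\sigma^2/k)$. Take two points of $M$ that differ only in coordinate $i$. Couple their labels $y$ and $y'$ so that $y_i=w+\xi$, $y'_i=-w-\xi$, and the other coordinates agree. When $-w\le\xi\le0$ we have $\|y-y'\|=2w-2|\xi|$, and hence
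\[
|T_i(y)-w|+|T_i(y')+w|\ge2|\xi| .
\]
The two squared errors then average at least $\xi^2$. Summing over $i$, the average of $\Risk_k(T,\cdot)$ over $M$ is at least $n\,\E[\xi^2\mathbf 1\{-w\le\xi\le0\}]$. This tends to $n\sigma^2/(2k)$ as $w\to\infty$, so the risk ratio is unbounded, uniformly in $T$.

\bigskip
\noindent\textbf{Convex sets and unions of subspaces are not enough.}
Let $T$ be soft thresholding at $\sigma\sqrt{2\log n}$, which is the Lasso with $\mathbf X=\mathbf I$. Its risk is bounded on $\R^n$, and it is at most $\sigma^2$ at the origin. A model with finite risk inflation relative to $T$ must therefore come within a bounded distance of every point. The only closed convex set or closed cone that does so is $\R^n$, for which least squares has risk $n\sigma^2$. So every such model has risk inflation at least $n$, while the net of Theorem~\ref{thm:main} has at most $750$.

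\end{document}
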